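# Approximate Reduction of Interval MDPs under Static Uncertainty Has No Computable Size Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi, Hatefi and Krčál introduced bisimulation minimisation for interval MDPs whose probabilities are chosen anew in every step (dynamic semantics). Their quotients are unsound when the probabilities are unknown but fixed (static semantics). We ask how many states an interval MDP needs in order to reproduce the $k$-step branching behaviour of another one up to an error $\varepsilon$. For a fixed set of atomic propositions, a number depending only on $k$ and $\varepsilon$ always suffices. This number is elementary in $1/\varepsilon$ for each fixed $k$ in the dynamic semantics, and for $k\le 2$ in the static one. In the static semantics with $k\ge3$ and at least two atomic propositions, we show that no computable function of $1/\varepsilon$ bounds it. This holds already for interval Markov chains whose dynamic quotient has three states, and the reduced model may be any interval MDP.

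## 1 Introduction

An interval Markov decision process (IMDP) gives lower and upper bounds on its transition probabilities. The bounds can be read in two ways [13, 21].

1. In the *dynamic* semantics, a feasible distribution is selected whenever a transition is taken.
2. In the *static* semantics, one feasible distribution is selected for each state and action before the system starts. The IMDP then stands for a set of ordinary MDPs, its *instances*.

The second reading is the appropriate one when the intervals are estimates of constants, but it is harder to analyse [3, 21]. Hashemi, Hatefi and Krčál [9] therefore treat the first as a relaxation of it. They develop bisimulations for the dynamic semantics and obtain large state space reductions. This leaves open what can be reduced under the static semantics itself.

**Example 1.** A message travels around a ring of $n\ge2$ stations. Each station forwards it with probability $1/2$. It moves to each of two absorbing states, labelled $\mathit{succ}$ and $\mathit{fail}$, with a probability in $[0,1/2]$. All stations are bisimilar in the sense of [9], so the quotient has three states. However, the formula
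$$\mathsf P_{\ge 1/2}(\mathsf X\,\mathit{succ})\wedge \mathsf P_{\ge1/2}\big(\mathsf X(\neg \mathit{succ}\wedge\neg\mathit{fail}\wedge \mathsf P_{\ge1/2}(\mathsf X\,\mathit{fail}))\big)$$
holds in some instance of the ring and in no instance of the quotient.

No other exact reduction helps. If the stations get pairwise different success probabilities, no two states are bisimilar. So every model with a bisimilar instance has at least $n+2$ states.

The example shows that static reduction has to tolerate an error. We measure the error by the standard $k$-step bisimulation distance. Alternatively, one may ask that PCTL formulas with at most $k$ nested next operators are preserved up to a shift of their thresholds.

**Our contribution.** Fix the atomic propositions, at least two of them. We study the least number of states with which every IMDP can be approximated by an IMDP up to error $\varepsilon$. As a function of $1/\varepsilon$, this number behaves as follows.

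| | $k\le2$ | each fixed $k\ge3$ |
|---|---|---|
| dynamic | elementary bound | elementary bound |
| static | elementary bound | **finite, with no computable bound** |

The lower bound is our main result. It applies to every reduction method that outputs an IMDP, whether or not the output is a quotient and whatever the running time. Each such method either lacks a computable size guarantee in terms of the error, or sometimes exceeds the error.

The hard models are those of Example 1 with the ring replaced by a Cayley graph. An instance assigns a number to each station, so it colours the graph. A single instance reveals no cycles, because bisimulation is invariant under unfolding. The set of all instances does reveal them, because a station keeps its colour when it is revisited. We show that any IMDP approximating this set carries an approximate group action. From that action we recover an exact finite group, of order bounded in terms of the number of states. A computable bound would then decide an undecidable problem about finite groups.

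**Related work.** For the dynamic semantics, the complexity of the bisimulations of [9] is studied in [10, 11], and PCTL model checking in [20]. Work on the static semantics has concentrated on model checking [3, 21] and policy synthesis [23]. Kiefer and Tang [14] ask whether some memoryless strategy makes two states equivalent or inequivalent, which resembles selecting one instance. Related questions for perturbed chains are treated in [8]. Approximate minimisation of ordinary Markov chains is studied in [1]. We know of no earlier size bounds for approximating the whole set of instances.

The closest results come from graph theory. Our finiteness proof is Alon's compactness argument for bounded-degree graphs (see [17]). The statistics of colourings that we use are a weighted form of local-global statistics [12], and the common refinement in our proof for $k=2$ also follows that work.

Lyons, Terlov and Vidnyánszky [18] showed that Alon's bound is not computable, using the refutation of the Aldous–Lyons conjecture [4]. In their theorem the approximant is a bounded-degree graph and the observer sees cycles. Here the observer sees only unfoldings, and the approximant may have arbitrary weights, degrees and intervals. Without uncertainty, these differences make the bound elementary (Theorem 1(a)).

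Our proof does not use [4]. It rests on theorems of Slobodskoi [22] and of Ershov and Jaikin-Zapirain [7]. It also uses the idea of Kun and Thom [15] that property (T) turns almost-automorphisms of an expander into a group. Proposition 6 is a finitary version of their argument.

**Structure of the paper.** Section 2 fixes notation. Section 3 defines the distances and states the results. Section 4 proves the upper bounds and Section 5 the lower bound. Section 6 concludes.

## 2 Preliminaries

We write $\Delta(X)$ for the distributions on a finite set $X$, $\mathrm{TV}$ for total variation distance, and $f_*\mu$ for the image of $\mu$ under a map $f$. We put $[K]=\{1,\dots,K\}$ and $t^+=\max(t,0)$. A bound is *elementary* if it is at most a tower of exponentials of fixed height. The finite set $\mathit{AP}$ of atomic propositions is fixed throughout.

### 2.1 Interval Markov Decision Processes

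**Definition 1 (IMDP).** An IMDP $M$ consists of finite sets $S$ of states and $A$ of actions, an initial state $\iota$, a labelling $L:S\to2^{\mathit{AP}}$, and closed intervals $I(s,a,t)\subseteq[0,1]$. Each set of *feasible* distributions
$$\mathcal E^{s,a}=\{\mu\in\Delta(S)\mid \mu(t)\in I(s,a,t)\text{ for all }t\}$$
must be non-empty.

A distribution is *available* in $s$ if it lies in the convex hull of $\bigcup_a\mathcal E^{s,a}$. An MDP is an IMDP whose intervals are points. An interval Markov chain (IMC) is an IMDP with one action, which we omit from the notation. For an action $a$, the IMC $M^a$ is obtained by deleting all other actions. Our results and proofs are the same whether endpoints are real or required to be rational.

An *instance* $\theta$ selects $\theta_{s,a}\in\mathcal E^{s,a}$ for all $s$ and $a$. We identify it with the resulting MDP.

Consider a partition of $S$ that respects labels, with a representative chosen in each block. The *quotient* has the blocks as states. The bounds from a block $B$ to a block $B'$ are the sums of the bounds from the representative of $B$ to the states of $B'$, capped at $1$. The feasible distributions of $B$ are exactly the images of those of its representative, since any total between the summed bounds can be split within the individual bounds.

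### 2.2 Probabilistic Computation Tree Logic (PCTL)

Let $\mathrm{PCTL}_k$ consist of the formulas
$$\varphi::=x\mid\neg x\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\forall_{\rhd p}\mathsf X\varphi\mid\exists_{\rhd p}\mathsf X\varphi$$
with at most $k$ nested $\mathsf X$. Here $x\in\mathit{AP}$, $p\in\mathbb Q$ and ${\rhd}\in\{\ge,>\}$. A state of an MDP satisfies $\forall_{\rhd p}\mathsf X\varphi$ (respectively $\exists_{\rhd p}\mathsf X\varphi$) if every (respectively some) available distribution gives $\varphi$ a probability $\rhd\,p$. An MDP satisfies a formula if its initial state does. This is the next fragment of PCTL in negation normal form, and it is closed under negation.

As in [6], the *relaxation* $\varphi^\varepsilon$ lowers every threshold by a rational $\varepsilon>0$. Two IMDPs *agree up to $\varepsilon$ on $\mathrm{PCTL}_k$* if the following holds for every $\varphi\in\mathrm{PCTL}_k$: whenever all instances of one of them satisfy $\varphi$, all instances of the other satisfy $\varphi^\varepsilon$. By contraposition, replacing "all instances" by "some instance" in both places gives the same notion.

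## 3 Approximate Bisimulations for Interval MDPs

We use the usual Hausdorff–Kantorovich construction of bisimulation distances [5, 24].

**Definition 2.** For states $s,t$, possibly of different IMDPs, put $d_k(s,t)=1$ for all $k$ if their labels differ. Otherwise $d_0(s,t)=0$, and $d_{k+1}(s,t)$ is the Hausdorff distance between their sets of available distributions with respect to
$$W_k(\mu,\nu)=\min\{\mathbb E\,d_k(s',t')\mid (s',t')\text{ is a coupling of }\mu\text{ and }\nu\}.$$
The *dynamic distance* $d_k(M,N)$ is the distance between the initial states. The *static distance* $D_k(M,N)$ is the Hausdorff distance, with respect to $d_k$, between the sets of instances of $M$ and $N$.

These are pseudometrics, and induction gives $d_k\le d_{k+1}\le 1$. Two states are related by the cooperative bisimulation $\sim_{(\forall)}$ of [9] exactly when all $d_k$ vanish on them.

**Definition 3.** For integers $k\ge1$ and $m\ge2$, let $\mathrm{dyn}_k(m)$ be the least $n$ such that every IMDP $M$ has an IMDP $N$ with at most $n$ states and $d_k(M,N)\le1/m$. Define $\mathrm{stat}_k(m)$ in the same way using $D_k$.

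**Theorem 1.**

(a) For each $k$, the function $\mathrm{dyn}_k$ has an elementary bound.

(b) For all $k$ and $m$, the number $\mathrm{stat}_k(m)$ is finite.

(c) For $k\le2$, the function $\mathrm{stat}_k$ has an elementary bound.

**Theorem 2.** Let $|\mathit{AP}|\ge2$ and $k\ge3$. For every computable $F:\mathbb N\to\mathbb N$ there are an $m$ and an IMC $M$ such that every IMDP $N$ with $D_k(M,N)\le1/m$ has more than $F(m)$ states.

Moreover, $M$ can be chosen with rational bounds, with three $\sim_{(\forall)}$-classes, and with at most two non-point intervals per state, both equal to $[0,1/2]$.

Before proving the theorems, we translate them to PCTL.

**Proposition 1.** Let $0<\varepsilon\le1$ be rational.

(a) If $D_k(M,N)<\varepsilon^k$, then $M$ and $N$ agree up to $\varepsilon$ on $\mathrm{PCTL}_k$.

(b) If an IMC $M$ and an IMDP $N$ agree up to $\varepsilon$ on $\mathrm{PCTL}_k$, then $D_k(M,N^a)\le2k\varepsilon$ for every action $a$.

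*Proof.* (a) We show by induction that $d_k(s,t)<\varepsilon^k$ and $s\models\varphi$ imply $t\models\varphi^\varepsilon$, for MDP states and $\varphi\in\mathrm{PCTL}_k$. The labels agree because the distance is below $1$. If $W_k(\mu,\nu)<\varepsilon^{k+1}$, then by Markov's inequality some coupling has $d_k<\varepsilon^k$ with probability above $1-\varepsilon$. Hence $\nu(\varphi^\varepsilon)>\mu(\varphi)-\varepsilon$. This gives the step for both quantifiers.

(b) Let $s$ be a state of a Markov chain, with distribution $\mu_s$. Let $\chi_0^s$ describe its label, and put
$$\chi^s_{k+1}=\chi_0^s\wedge\bigwedge_{U}\mathsf Q_{\ge p_U}\mathsf X\bigvee_{u\in U}\chi_k^u .$$
Here $U$ ranges over the non-empty sets of states, $p_U\in[\mu_s(U)-\varepsilon,\mu_s(U)]$ is rational, and $\mathsf Q$ is either quantifier. Then $s\models\chi_k^s$.

If a state $t$ of a Markov chain satisfies $(\chi_k^s)^\varepsilon$, then $d_k(s,t)\le2k\varepsilon$. In the step from $k$ to $k+1$, the state $t$ gives probability at least $\mu_s(U)-2\varepsilon$ to the states within $2k\varepsilon$ of $U$, for every $U$. By max-flow min-cut, some coupling has $d_k\le2k\varepsilon$ with probability at least $1-2\varepsilon$. This proves the step.

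For an instance of $M$, take $\mathsf Q=\forall$. Some instance of $N$ satisfies the relaxed formula, and so does its restriction to $a$. For an instance of $N^a$, take $\mathsf Q=\exists$. Any extension to an instance of $N$ satisfies the formula, so some instance of $M$ satisfies its relaxation. ∎

Since the models in Theorem 2 are IMCs, we obtain the following.

**Corollary 1.** Theorem 1(b), Theorem 1(c) and Theorem 2 remain true when "$D_k(M,N)\le 1/m$" is replaced by "$M$ and $N$ agree up to $1/m$ on $\mathrm{PCTL}_k$".

## 4 Upper Bounds

**Proposition 2.** For each $k$ there is an elementary function $C_k$ such that, for every $m\geq 2$, the states of all IMDPs fall into at most $C_k(m)$ classes of $d_k$-diameter at most $1/m$.

*Proof.* Take $C_0=2^{|\mathit{AP}|}$. For the step, start from the $C=C_k(2m)$ classes for $d_k$. Round the probability that a distribution gives to each class down to a multiple of $1/(2mC)$. Two distributions with the same rounding can be coupled to fall into the same class with probability at least $1-1/(2m)$. Their $W_k$-distance is thus at most $1/m$.

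Now classify states by their label and by the set of roundings of their available distributions. This gives $C_{k+1}(m)=2^{|\mathit{AP}|}\,2^{(2mC+1)^C}$. ∎

*Proof of Theorem 1.* (a) Take a quotient of $M$ with at most $C_k(km)$ blocks of diameter at most $1/(km)$. Let $[s]$ be the block of $s$, with representative $r$. For $i<k$,
$$d_{i+1}(s,[s])\le d_{i+1}(s,r)+d_{i+1}(r,[s])\le\tfrac1{km}+\max_t d_i(t,[t]).$$
Hence $d_k(s,[s])\le1/m$.

(b) Call the *kind* of an IMDP the set of classes from Proposition 2 that contain the initial state of one of its instances. Two IMDPs of the same kind have static distance at most $1/m$. There are finitely many kinds. Choose one IMDP of each kind that occurs, and take the largest number of states among them.

(c) Since $D_1\le D_2$, let $k=2$. Put $\gamma=1/(2m)$. Choose instances $\theta^1,\dots,\theta^n$ of $M$, with $n\le C_2(2m)$, such that every instance is within $\gamma$ of one of them.

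Use the $C=C_1(2m)$ classes for $d_1$. For each state, record its class in each $\theta^i$ and the set of classes that it takes over all instances. Group the states with equal records, keeping $\iota$ alone. The quotient $N$ has at most $1+C^n2^C$ states.

Suppose instances of $M$ and $N$ induce the same distributions over blocks in their initial states, and $d_1(s,[s])\le\gamma$ for all $s$. Coupling $s$ with $[s]$ shows that their $d_2$-distance is at most $\gamma$. We construct such pairs in both directions, using that $d_1$ depends only on the labels and on the choices made in the two states compared.

Given $\theta^i$, let each block use the images of the choices of its representative. Conversely, given an instance of $N$, lift the choices of each block to its representative. Every other member has the same set of possible classes, so it has choices that bring it within $\gamma$ of the representative. Thus $D_2(M,N)\le2\gamma$. ∎

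## 5 The Lower Bound

### 5.1 The models

We need two groups.

**Slobodskoi's theorem** ([22]; see [16, Section 2] for this formulation). *There is a finitely presented group $\Lambda$ for which it is undecidable whether a given word $w$ in the generators has a non-trivial image under some homomorphism from $\Lambda$ to a finite group.*

We say that such a word *survives* in that finite group.

**The Ershov–Jaikin-Zapirain theorem** [7]. *For every finitely generated associative ring $R$ with $1$, the group $\mathrm{EL}_3(R)$ generated by the elementary $3\times3$ matrices has Kazhdan's property (T).*

Let $\Gamma=\mathrm{EL}_3(R)$, where $R$ is the free such ring on two generators. Fix finite generating alphabets $\Sigma_\Gamma$ and $\Sigma_\Lambda$, disjoint and each closed under formal inverses. Put $\Sigma=\Sigma_\Gamma\cup\Sigma_\Lambda$ and $b=|\Sigma|$.

We use property (T) in the following standard form [2]. There is $h\in(0,1)$ such that, in every unitary representation $\mathcal U$ of $\Gamma$, the operator
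$$T=\frac12\Big(\mathrm{Id}+\frac1{|\Sigma_\Gamma|}\sum_{\sigma\in\Sigma_\Gamma}\mathcal U_\sigma\Big)$$
has spectrum in $[0,1-h]$ on the orthogonal complement of the invariant vectors.

Every finite group embeds in a finite quotient of $\Gamma$. Indeed, the ring of $n\times n$ matrices over $\mathbb F_2$ is generated by a cyclic shift and a diagonal matrix unit. So $\Gamma$ maps onto $\mathrm{EL}_3$ of this ring. That group is $\mathrm{SL}_{3n}(\mathbb F_2)$, which contains all permutation matrices.

Now let $w$ be a surviving word. Choose a finite quotient $\alpha:\Gamma\to X$ and a homomorphism $\beta:\Lambda\to X$ with $\beta(w)\ne1$. Let the letters act on $X$ by
$$\sigma x=\alpha(\sigma)\,x\quad(\sigma\in\Sigma_\Gamma),\qquad \sigma x=x\,\beta(\sigma)^{-1}\quad(\sigma\in\Sigma_\Lambda).$$
This is an action of $\Gamma\times\Lambda$ in which $\Gamma$ is transitive and $w$ fixes no point.

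For maps $(\tau_\sigma)$ on a finite probability space $(V,\rho)$ and $U\subseteq V$, put
$$\partial U=\sum_{\sigma\in\Sigma_\Gamma}\rho\{v\in U\mid\tau_\sigma v\notin U\}.$$
The maps *expand with error $\zeta$* if $\partial U\ge h\min(\rho(U),1-\rho(U))-\zeta$ for all $U$. The action on $X$, with $\rho$ uniform, expands with error $0$, because
$$\frac{\partial U}{2|\Sigma_\Gamma|}=\langle(\mathrm{Id}-T)1_U,1_U\rangle\ge h\,\rho(U)(1-\rho(U)).$$

Give the letters the $b$ different weights $p_\sigma=2^i/(2^b-1)$, for $0\le i<b$. Call a distribution *shaped* if it is obtained by placing mass $p_\sigma$ on a point $z_\sigma$ for each $\sigma$, where the points need not be distinct. Different sets of letters have different total weights. So different tuples $(z_\sigma)$ give distributions at distance $\mathrm{TV}\ge2^{-b}$.

**Definition 4.** The IMC $M_w$ has the states $X\cup\{\iota\}$, labelled $\emptyset$, and two absorbing states labelled $\{\mathit{succ}\}$ and $\{\mathit{fail}\}$. Let $P_\iota$ be uniform on $X$. For $x\in X$, let $P_x$ be the shaped distribution with points $z_\sigma=\sigma x$. Each $x\in X\cup\{\iota\}$ moves to $y\in X$ with probability exactly $P_x(y)/2$, and to each absorbing state with a probability in $[0,1/2]$.

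This IMC has the additional properties stated in Theorem 2. Its instances are the maps $c:X\cup\{\iota\}\to[0,1/2]$ that give the probability of moving to $\mathit{succ}$.

Let $N$ be an IMDP with $D_3(M_w,N)<\varepsilon$. We may assume that $N$ is an IMC. Indeed, induction on $k$ shows that restricting an MDP to one action does not increase its $d_k$-distance from a Markov chain.

Let $V$ be the set of states of $N$ labelled $\emptyset$, and $V^+$ the set of those labelled $\{\mathit{succ}\}$. From now on, constants in $O(\cdot)$ depend only on the two groups and their alphabets. They do not depend on $w$, $X$ or $N$. We assume that $\varepsilon$ is below a suitable constant of the same kind. In particular, the initial state $j$ of $N$ lies in $V$.

### 5.2 From intervals to fixed probabilities

The model $N$ could place its uncertainty quite differently from $M_w$. We first show that its transitions inside $V$ are almost certain.

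**Proposition 3.** There are $\rho\in\Delta(V)$ and $Q_v\in\Delta(V)$, for $v\in V$, with the following property for every $K\ge2$. For each $f:V\to[K]$ there is a $g:X\to[K]$, and for each $g$ there is an $f$, such that some coupling $(v,x)$ of $\rho$ and $P_\iota$ satisfies
$$\Pr[f(v)\ne g(x)]+\mathbb E\,\mathrm{TV}(f_*Q_v,g_*P_x)=O(K\varepsilon).$$

*Proof.* Call instances $\theta$ of $N$ and $c$ of $M_w$ *matched* if their $d_3$-distance is below $\varepsilon$. Every instance on either side has a match. For any two instances, $v\in V$ and $x\in X\cup\{\iota\}$,
$$|\theta_v(V^+)-c(x)|\le d_1(v,x),\qquad|\theta_v(V)-\tfrac12|\le d_1(v,x).\tag{1}$$

Let $\theta^0$ and $\theta^1$ match the constant instances $0$ and $1/2$. Put
$$e(v)=\theta^0_v(V^+)+|\theta^1_v(V^+)-\tfrac12|,\qquad e^*(v)=e(v)+\max_{\mu\in\mathcal E^v}|\mu(V)-\tfrac12|.$$
Let $\bar\mu_v=(\theta_v^0+\theta_v^1)/2$, and let $Q_v$ be $\bar\mu_v$ conditioned on $V$ (arbitrary if $\bar\mu_v(V)=0$). Put $\rho=Q_j$.

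*Step 1.* We claim that every $\mu\in\mathcal E^v$ satisfies
$$\|2\mu|_V-Q_v\|_1\le60\,e^*(v).\tag{2}$$
The left side is at most $3$, so assume $e^*(v)\le1/20$. Then $\theta_v^1(V^+)-\theta_v^0(V^+)\ge9/20$. By moving the $V^+$-coordinates of $\bar\mu_v$ towards those of $\theta^0_v$ or $\theta^1_v$, we can change their sum by any amount in $[-1/5,1/5]$. Each of them stays in its interval.

Let $t=\sum_{u\in V}(\mu(u)-\bar\mu_v(u))^+$. Raise the coordinates of $\bar\mu_v$ that contribute to $t$ towards $\mu$, by a total of $\min(t,1/5)$, and compensate on $V^+$. The result is feasible. Any two feasible distributions differ in their mass on $V$ by at most $2e^*(v)\le1/10$. Hence $t\le2e^*(v)$.

The same argument bounds the negative part. Since also $\|2\bar\mu_v|_V-Q_v\|_1\le2e^*(v)$, the left side of (2) is at most $10e^*(v)$.

*Step 2.* For any two instances, $v\in V$, $x\in X\cup\{\iota\}$ and $i\in\{1,2\}$,
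$$W_i(Q_v,P_x)\le4\,d_{i+1}(v,x)+60\,e^*(v).\tag{3}$$
To see this, take an optimal coupling of the two successor distributions. Its cost is $d=d_{i+1}(v,x)$. Restrict it to $V\times X$ and double it. The result has cost at most $2d$. It has mass at least $1-2d$, since pairs with different labels cost $1$. Its marginals are at most $2\theta_v|_V$ and $P_x$.

By (2), removing mass at most $60e^*(v)$ brings the first marginal below $Q_v$. Complete what remains to a coupling of $Q_v$ and $P_x$, at cost at most $1$ per unit of mass. This proves (3).

*Step 3.* Every feasible distribution of $j$ occurs in some instance, so (1) gives $e^*(j)\le3\varepsilon$. By (3), $W_2(\rho,P_\iota)=O(\varepsilon)$ for every matched pair.

Apply this and (1) to $\theta^0$, to $\theta^1$, and to an instance that maximises $|\theta_v(V)-1/2|$ at every $v$. We get $\mathbb E_\rho\,e^*=O(\varepsilon)$.

For a matched pair, draw $(v,x)$ from a $W_2$-optimal coupling of $\rho$ and $P_\iota$. Then draw $(v',x')$ from a $W_1$-optimal coupling of $Q_v$ and $P_x$. By (3),
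$$\mathbb E\,[d_1(v,x)+d_1(v',x')]=O(\varepsilon).\tag{4}$$
The laws of $v$ and $v'$ do not depend on the pair. Using (4) and (1) for $\theta^0$ and $\theta^1$ therefore gives
$$\mathbb E\,[e(v)+e(v')]=O(\varepsilon).\tag{5}$$

*Step 4.* Encode colour $i$ by $z_i=i/(2K)$. Decode a real number as the index of a nearest $z_i$.

Given $g$, put $c(x)=z_{g(x)}$ and $c(\iota)=0$. Take a match $\theta$, and let $f(v)$ decode $\theta_v(V^+)$.

Given $f$, take an instance with $\theta_v=(1-2z_{f(v)})\theta_v^0+2z_{f(v)}\theta_v^1$ for $v\in V$. Then $|\theta_v(V^+)-z_{f(v)}|\le e(v)$. Take a match $c$, and let $g(x)$ decode $c(x)$.

In both cases, (1) shows that $f(v)\ne g(x)$ implies $d_1(v,x)+e(v)\ge1/(4K)$. By (4), (5) and Markov's inequality, the events $f(v)\ne g(x)$ and $f(v')\ne g(x')$ have probability $O(K\varepsilon)$. The second probability is at least $\mathbb E\,\mathrm{TV}(f_*Q_v,g_*P_x)$. ∎

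### 5.3 From probabilities to maps

Put $\eta=\varepsilon^{1/b}$. For a word $u=\sigma_\ell\cdots\sigma_1$, write $\tau_u=\tau_{\sigma_\ell}\circ\dots\circ\tau_{\sigma_1}$.

**Proposition 4.** There are maps $\tau_\sigma:V\to V$, for $\sigma\in\Sigma$, such that:

(a) $|\rho(\tau_\sigma^{-1}U)-\rho(U)|=O(\eta)$ for all $U\subseteq V$.

(b) The maps expand with error $O(\eta)$.

(c) Let $u$ be a word of length $\ell\ge1$. If $u$ fixes every point of $X$, then $\rho\{v\mid\tau_uv\ne v\}=O(4^\ell\eta)$. If it fixes no point of $X$, then $\rho\{v\mid\tau_uv=v\}=O(4^\ell\eta)$.

*Proof.* Let $\mathrm{sh}(\mu)$ be the total variation distance from $\mu$ to a nearest shaped distribution. Choose $f:V\to[b+1]$ uniformly at random, and put $y_v=\mathbb E_f\,\mathrm{sh}(f_*Q_v)$. Images of shaped distributions are shaped, so Proposition 3 gives $\mathbb E_\rho\,y_v=O(\varepsilon)$.

Fix $v$. Let $B$ consist of the $\min(b,|V|)$ heaviest points of $Q_v$, and let $t=1-Q_v(B)$. Then $b+1$ independent samples from $Q_v$ are distinct with probability at least $t^b$. If they are distinct, they receive distinct colours with probability $q=(b+1)!/(b+1)^{b+1}$.

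A shaped distribution has at most $b$ points in its support. So $b+1$ samples from $f_*Q_v$ are distinct with probability at most $(b+1)\,\mathrm{sh}(f_*Q_v)$. Hence $qt^b\le(b+1)y_v$.

The colouring $f$ is injective on $B$ with probability at least $q$. So some $f$ injective on $B$ has $\mathrm{sh}(f_*Q_v)\le y_v/q$. Mapping the colours back to $B$ gives
$$\mathrm{sh}(Q_v)\le t+y_v/q=O(y_v^{1/b}).$$
By Jensen's inequality, $\mathbb E_\rho\,\mathrm{sh}(Q_v)=O(\eta)$. Let $(\tau_\sigma v)_\sigma$ be the points of a shaped distribution nearest to $Q_v$.

The *star* of $v$ under a colouring $f$ is $(f(v),(f(\tau_\sigma v))_\sigma)$. Stars in $X$ are defined in the same way. Different tuples give shaped distributions at distance at least $2^{-b}$, so Proposition 3 and Markov's inequality yield:

> $(\ast)$ For every $K$-colouring of either $V$ or $X$, there is a $K$-colouring of the other such that the laws of the stars differ by $O(K\eta)$ in total variation.

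Apply $(\ast)$ to the indicator of $U$. The action on $X$ preserves the uniform measure and expands with error $0$. This gives (a) and (b).

For (c), note that every self-map $\tau$ of a finite set has a 3-colouring $\chi$ with $\chi(\tau v)\ne\chi(v)$ whenever $\tau v\ne v$. This is because each component of its graph has at most one cycle.

Suppose $u$ fixes every point of $X$, and take such a $\chi$ for $\tau_u$. Define $f_\ell=\chi$ and
$$f_{i-1}(v)=f_i(\tau_{\sigma_i}v)\qquad(1\le i\le\ell).\tag{6}$$
Then $f_0=\chi\circ\tau_u$. Apply $(\ast)$ to $f=(f_0,\dots,f_\ell)$, with $K=3^{\ell+1}$, and call the result $g$.

The identities (6) are a property of the star. So $g$ satisfies them on all but a fraction $O(K\eta)$ of $X$. It follows that $g_0(x)=g_\ell(ux)=g_\ell(x)$ on all but a fraction $O(\ell K\eta)$. Comparing the laws of the stars again, $f_0=f_\ell$ outside a set of mass $O(\ell K\eta)=O(4^\ell\eta)$. Wherever $f_0(v)=f_\ell(v)$, we have $\tau_uv=v$.

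Suppose now that $u$ fixes no point. Build $g$ on $X$ in the same way, so that $g_0\ne g_\ell$ everywhere, and transfer it to a colouring $f$ of $V$. Outside a set of mass $O(K\eta)$, both (6) and $f_0\ne f_\ell$ hold.

By (a), the law of $\tau_{\sigma_i\cdots\sigma_1}v$ is within $O(i\eta)$ of $\rho$. Hence $f_\ell(\tau_uv)=f_0(v)\ne f_\ell(v)$, except with probability $O(\ell K\eta+\ell^2\eta)=O(4^\ell\eta)$. ∎

### 5.4 From maps to permutations

For permutations of a finite set, let $\mathrm{dist}$ be the fraction of points at which they differ. This metric is invariant under composition on either side.

**Proposition 5.** There are a non-empty $Y\subseteq V$ and permutations $\pi_\sigma$ of $Y$, with $\pi_{\sigma^{-1}}=\pi_\sigma^{-1}$, that expand with error $O(\sqrt\eta)$ for the uniform measure. Moreover, for a word $u$ of length $\ell$:

- if $u$ fixes every point of $X$, then $\mathrm{dist}(\pi_u,\mathrm{id})=O(4^\ell\sqrt\eta)$;
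- if $u$ fixes no point of $X$, then $\mathrm{dist}(\pi_u,\mathrm{id})\ge1-O(4^\ell\sqrt\eta)$.

*Proof.* Let $G_\sigma=\{v\mid\tau_{\sigma^{-1}}\tau_\sigma v=v\}$. It has mass $1-O(\eta)$ by Proposition 4(c), and $\tau_\sigma$ is injective on it. Apply Proposition 4(a) to the image under $\tau_\sigma$ of $\{v\in G_\sigma\mid\rho(v)>\rho(\tau_\sigma v)\}$. This gives
$$\sum_{v\in V}(\rho(v)-\rho(\tau_\sigma v))^+=O(\eta).\tag{7}$$

We deduce that $\rho$ is almost uniform on a subset. Let $t_0>0$ be a median of the number $\rho(v)$ when $v$ is drawn from $\rho$. Put $\gamma=\sqrt\eta\le1/2$ and $U_t=\{v\mid\rho(v)>t\}$. Choose $t$ uniformly in one of the intervals $((1-\gamma)t_0,t_0)$ and $(t_0,(1+\gamma)t_0)$.

A pair $(v,\sigma)$ contributes $\rho(v)$ to $\partial U_t$ exactly when $\rho(\tau_\sigma v)\le t<\rho(v)$. Its expected contribution is at most $\frac4\gamma(\rho(v)-\rho(\tau_\sigma v))^+$. For $\rho(v)\le4t_0$, this follows from the length $\gamma t_0$ of the interval. For $\rho(v)>4t_0$, a contribution requires $\rho(\tau_\sigma v)\le2t_0<\rho(v)/2$, which also gives the bound.

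By (7), each of the two intervals contains a $t$ with $\partial U_t=O(\gamma)$. In the upper interval $\rho(U_t)\le1/2$, and in the lower one $\rho(U_t)\ge1/2$. Expansion now shows that
$$Y=\{v\mid(1-\gamma)t_0\le\rho(v)\le(1+\gamma)t_0\}$$
has mass $1-O(\gamma)$. So $\rho$ is within $O(\gamma)$ of the uniform distribution on $Y$.

Choose one letter $\sigma$ from each inverse pair. Restrict $\tau_\sigma$ to $Y\cap G_\sigma\cap\tau_\sigma^{-1}Y$, extend it to a permutation $\pi_\sigma$ of $Y$, and put $\pi_{\sigma^{-1}}=\pi_\sigma^{-1}$. By Proposition 4(a), the restriction omits a fraction $O(\gamma)$ of $Y$. On its image, $\pi_{\sigma^{-1}}$ agrees with $\tau_{\sigma^{-1}}$.

Thus $\pi_u$ and $\tau_u$ differ on a fraction $O(\ell\gamma)$ of $Y$. The claims follow from Proposition 4(b) and (c). ∎

### 5.5 From permutations to a finite group

The relations of $\Lambda$ so far hold only approximately. Following Kun and Thom [15], we use the commuting action of $\Gamma$ to make them exact. The *defect* of a permutation $\phi$ of $Y$ is
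$$\mathrm{def}(\phi)=\max_{\sigma\in\Sigma_\Gamma}\mathrm{dist}(\phi\pi_\sigma,\pi_\sigma\phi).$$
It is subadditive under composition and unchanged by inversion.

**Proposition 6.** There are constants $0<\delta'\le\delta<1/10$ and a finite set $\mathcal R$ of words trivial in $\Gamma$ with the following property. Let $(\pi_\sigma)_{\sigma\in\Sigma_\Gamma}$ be permutations of a finite set $Y$, with $\pi_{\sigma^{-1}}=\pi_\sigma^{-1}$. Suppose that they expand with error $\delta'$ and that $\mathrm{dist}(\pi_r,\mathrm{id})\le\delta'$ for all $r\in\mathcal R$.

Let $\Phi$ be the set of permutations of defect at most $\delta$. Then there are a group $H$ and a surjection $\phi\mapsto[\phi]$ from $\Phi$ to $H$ such that:

- $[\phi]=[\psi]$ if and only if $\mathrm{dist}(\phi,\psi)\le1/10$;
- $[\phi\psi]=[\phi][\psi]$ whenever $\phi,\psi,\phi\psi\in\Phi$.

*Proof.* Put $\delta=h^2/(1000b)$ and $\kappa=h\delta/(48b)$. Choose $n$ with $2(1-h)^n\le\kappa$.

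*Choice of $\mathcal R$ and $\delta'$.* Let $\xi$ be a unit vector in a unitary representation of $\Gamma$. Splitting off its invariant part gives
$$\|T^n\xi-\xi\|\le\|T\xi-\xi\|/h,\qquad\|\mathcal U_\sigma T^n\xi-T^n\xi\|\le\kappa\quad(\sigma\in\Sigma_\Gamma).\tag{8}$$

Now consider unitary representations of the free group on the generators of $\Gamma$. We claim that, for suitable $\mathcal R$ and $\delta'\le h\delta/2$, the inequalities (8) hold with an additional error $\kappa$ for every unit vector satisfying $\|\mathcal U_r\xi-\xi\|^2\le4\delta'$ for all $r\in\mathcal R$.

Otherwise, take counterexamples in which $\delta'\to0$ and $\mathcal R$ exhausts the kernel of the map onto $\Gamma$. A subsequence of the functions $u\mapsto\langle\mathcal U_u\xi,\xi\rangle$ converges pointwise. The limit is positive definite and equals $1$ on the kernel. By the GNS construction [2], it is the coefficient of a cyclic unit vector fixed by the kernel. The kernel is normal, so this representation factors through $\Gamma$. All norms in (8) are continuous functions of finitely many coefficients. Hence the limit violates (8), a contradiction.

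*A gap.* Let $\phi,\psi\in\Phi$, and let $E$ be the set on which they agree. If $y\in E$ and both commute with $\pi_\sigma$ at $y$, then $\pi_\sigma y\in E$. So $\partial E\le2b\delta$. Since $(2b\delta+\delta')/h\le1/10$, expansion gives
$$\mathrm{dist}(\phi,\psi)\le1/10\quad\text{or}\quad\mathrm{dist}(\phi,\psi)\ge9/10.\tag{9}$$

*Repair.* We show that every $\phi$ of defect at most $2\delta$ is within $1/10$ of $\Phi$. Give the matrices indexed by $Y\times Y$ the norm $\|Z\|^2=|Y|^{-1}\sum|Z_{y,y'}|^2$. Let $\mathcal U_\sigma$ permute both indices by $\pi_\sigma$, and let $\xi$ be the indicator of the graph of $\phi$.

The squared distance between two permutation matrices is $2\,\mathrm{dist}$. Hence $\|\mathcal U_r\xi-\xi\|^2\le4\delta'$ for $r\in\mathcal R$, and $\|T\xi-\xi\|\le\sqrt\delta$. The matrix $Z=T^n\xi$ is doubly stochastic. By the choice of $\mathcal R$ and $\delta'$,
$$\|Z-\xi\|\le\sqrt\delta/h+\kappa\le1/20,\qquad\|\mathcal U_\sigma Z-Z\|\le2\kappa.$$

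For $t\in(1/2,3/4)$, the set $J_t$ of positions where $Z$ exceeds $t$ is the graph of a partial injection. It contains all but $16\|Z-\xi\|^2|Y|\le|Y|/25$ points of the graph of $\phi$.

There are at most $2|Y|$ positions where $Z$ or $\mathcal U_\sigma Z$ exceeds $1/2$. By Cauchy–Schwarz, the average of $|J_t\,\triangle\,\mathcal U_\sigma J_t|$ over $t$ is at most
$$4\sqrt2\,|Y|\,\|\mathcal U_\sigma Z-Z\|\le12\kappa|Y|.$$
Fix $t$ with $\sum_\sigma|J_t\,\triangle\,\mathcal U_\sigma J_t|\le12b\kappa|Y|$, and extend the partial injection to a permutation $\phi'$. Then $\mathrm{dist}(\phi,\phi')\le1/25$.

The domain $D$ of the partial injection covers at least half of $Y$, and $\partial D\le12b\kappa$. By expansion, it omits at most a fraction $(12b\kappa+\delta')/h$. At a point $y\in D$, the permutation $\phi'$ commutes with $\pi_\sigma$ unless $(\pi_\sigma y,\pi_\sigma\phi'y)\notin J_t$. Therefore
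$$\mathrm{def}(\phi')\le12b\kappa+(12b\kappa+\delta')/h\le\delta.$$

*The group.* By (9), being within $1/10$ is an equivalence relation on $\Phi$. Let $H$ be the set of classes. Define $[\phi][\psi]$ as the class of any element of $\Phi$ within $1/10$ of $\phi\psi$. Such an element exists by the repair step.

Different choices give results within $4/10$ of each other, so they give the same class by (9). The two bracketings of a triple product have representatives within $2/10$ of the threefold composition, so the product is associative. The identity is $[\mathrm{id}]$, and the inverse of $[\phi]$ is $[\phi^{-1}]$. ∎

### 5.6 Proof of Theorem 2

Since $D_k\ge D_3$, it suffices to treat $k=3$. We claim that there is a positive integer $C$ with the following property.

> If $w$ survives in some finite group, and an IMDP $N$ with $n$ states has $D_3(M_w,N)<\varepsilon=2^{-C(|w|+1)}$, then $w$ survives in a group of order at most $n!$.

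Let $\ell$ be the maximum of $4$, $|w|$, and the lengths of the words in $\mathcal R$ and of the defining relators of $\Lambda$. Then $\ell\le|w|+O(1)$. Recall that $\sqrt\eta=\varepsilon^{1/(2b)}$. So for a sufficiently large $C$, independent of $w$, all errors in Proposition 5 for words of length at most $\ell$ are at most $\delta'/\ell$. Proposition 6 then applies and yields a group $H$ with $|H|\le|Y|!\le n!$.

The commutator of a letter of $\Sigma_\Lambda$ with a letter of $\Sigma_\Gamma$ fixes every point of $X$. Hence $\mathrm{def}(\pi_\sigma)\le\delta/\ell$ for $\sigma\in\Sigma_\Lambda$. For every word $u$ over $\Sigma_\Lambda$ of length at most $\ell$, it follows that $\pi_u\in\Phi$ and that $[\pi_u]$ is the product of the classes of its letters.

Each defining relator $r$ of $\Lambda$ has $\mathrm{dist}(\pi_r,\mathrm{id})\le1/10$, so $[\pi_r]=1$. Thus $\sigma\mapsto[\pi_\sigma]$ defines a homomorphism $\Lambda\to H$. Since $w$ fixes no point of $X$, we have $\mathrm{dist}(\pi_w,\mathrm{id})\ge9/10$, so $[\pi_w]\ne1$. This proves the claim.

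Finally, suppose that $F$ is computable and that, for every $m$, each $M_w$ is within static distance $1/m$ of an IMDP with at most $F(m)$ states. Given any word $w$, put $m=2^{C(|w|+1)}+1$. Enumerate all groups of order at most $F(m)!$ and all homomorphisms from $\Lambda$ to them. This is effective because $\Lambda$ is finitely presented.

By the claim, $w$ survives in some finite group if and only if it survives in one of these. This contradicts Slobodskoi's theorem. ∎

## 6 Conclusion

Under both semantics, bounded branching behaviour of an IMDP can be approximated with a number of states independent of the model. Under the dynamic semantics this number has an elementary bound for each depth. Under the static semantics, with at least two atomic propositions, it has no computable bound from depth three on.

The lower bound concerns worst-case guarantees, so particular models may still reduce well. It also requires the result to be a single IMDP. If a finite list of MDPs is accepted instead, Proposition 2 and the quotient in Theorem 1(a) give an elementary bound.

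Intervals enter the proof through the exchange of probability mass in Proposition 3. It remains open whether reduced models with general convex uncertainty sets, as in [19, 20], admit a computable bound. The same question is open when only linear-time properties have to be preserved.

## References

1. G. Bacci, G. Bacci, K. G. Larsen, R. Mardare. *On the Metric-Based Approximate Minimization of Markov Chains.* ICALP 2017.
2. B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T).* Cambridge University Press, 2008.
3. M. Benedikt, R. Lenhardt, J. Worrell. *LTL Model Checking of Interval Markov Chains.* TACAS 2013.
4. L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. *The Aldous–Lyons Conjecture I: Subgroup Tests.* arXiv:2408.00110. L. Bowen, M. Chapman, T. Vidick. *The Aldous–Lyons Conjecture II: Undecidability.* arXiv:2501.00173.
5. Y. Deng, T. Chothia, C. Palamidessi, J. Pang. *Metrics for Action-labelled Quantitative Transition Systems.* ENTCS 153(2), 2006.
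6. J. Desharnais, F. Laviolette, M. Tracol. *Approximate Analysis of Probabilistic Processes: Logic, Simulation and Games.* QEST 2008.
7. M. Ershov, A. Jaikin-Zapirain. *Property (T) for noncommutative universal lattices.* Invent. Math. 179, 2010.
8. S. Z. Fatmi, S. Kiefer, J. C. A. Main, D. Parker. *Perturbation equivalence in labelled Markov chains.* arXiv:2609.13401.
9. V. Hashemi, H. Hatefi, J. Krčál. *Probabilistic Bisimulations for PCTL Model Checking of Interval MDPs.* SynCoP 2014. arXiv:1403.2864.
10. V. Hashemi, H. Hermanns, L. Song, K. Subramani, A. Turrini, P. Wojciechowski. *Compositional Bisimulation Minimization for Interval Markov Decision Processes.* LATA 2016.
11. V. Hashemi, A. Turrini, E. M. Hahn, H. Hermanns, K. Elbassioni. *Polynomial-Time Alternating Probabilistic Bisimulation for Interval MDPs.* SETTA 2017.
12. H. Hatami, L. Lovász, B. Szegedy. *Limits of locally-globally convergent graph sequences.* Geom. Funct. Anal. 24, 2014.
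13. B. Jonsson, K. G. Larsen. *Specification and Refinement of Probabilistic Processes.* LICS 1991.
14. S. Kiefer, Q. Tang. *Comparing Labelled Markov Decision Processes.* FSTTCS 2020. arXiv:2009.11643.
15. G. Kun, A. Thom. *Inapproximability of actions and Kazhdan's property (T).* arXiv:1901.03963.
16. M. R. Bridson, H. Wilton. *The triviality problem for profinite completions.* Invent. Math. 202, 2015.
17. L. Lovász. *Large Networks and Graph Limits.* American Mathematical Society, 2012.
18. C. Lyons, G. Terlov, Z. Vidnyánszky. *The ineffectiveness of the regularity lemma for bounded degree graphs.* Preprint, 2025.
19. A. Nilim, L. El Ghaoui. *Robust Control of Markov Decision Processes with Uncertain Transition Matrices.* Operations Research 53(5), 2005.
20. A. Puggelli, W. Li, A. L. Sangiovanni-Vincentelli, S. A. Seshia. *Polynomial-Time Verification of PCTL Properties of MDPs with Convex Uncertainties.* CAV 2013.
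21. K. Sen, M. Viswanathan, G. Agha. *Model-Checking Markov Chains in the Presence of Uncertainties.* TACAS 2006.
22. A. M. Slobodskoi. *Unsolvability of the universal theory of finite groups.* Algebra and Logic 20, 1981.
23. M. Suilen, G. A. Pérez. *The Complete Computational Complexity of Discounted Robust Markov Decision Processes.* arXiv:2612.22698.
24. F. van Breugel, J. Worrell. *A behavioural pseudometric for probabilistic transition systems.* Theoret. Comput. Sci. 331, 2005.
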